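# A Short Convergence Proof for the Anderson Accelerated Asynchronous Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Wu showed that their safe-guarded Anderson acceleration of an asynchronous gradient method, ADGM-AA, attains a best objective gap of order $(D+1)/k$ on smooth convex problems, with a step-size that does not depend on the delay bound $D$. We prove this theorem from one elementary inequality and one induction. The idea is to add a multiple of the elapsed time to the squared distance to a minimizer and take the square root. Each safe-guard error enters this quantity additively, and bounding it gives the rate directly. The proof needs no lifted problem, no preliminary bound on the iterates, and no analysis over blocks of iterations, and it yields a smaller constant. The same inequality also covers the strongly convex case.

## 1 Introduction

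We consider a master and $n$ workers that jointly solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

where worker $i$ holds the convex, $L$-smooth function $f_i$. The master does not wait for all workers, so the gradients it uses may be up to $D$ iterations old.

For this setting, Li & Wu (2026) proposed ADGM-AA, which accepts an Anderson step only when it lies within a given tolerance of an ordinary asynchronous gradient step. Let $x^\star$ be a minimizer, and let $\eta_{\rm sum}$ be the sum of the tolerances at the accepted steps. Their main result, Theorem 4.1, states that for every step-size $\alpha\in(0,1/L)$ and every $k\ge1$,

$$\min_{\ell\le k}f(x_\ell)-f(x^\star)\le\frac{3(1+\alpha L)(D+1)\,(\|x_0-x^\star\|+\eta_{\rm sum})^2}{2\alpha k}. \tag{2}$$

Our purpose is to give a simpler proof of (2).

### 1.1 Related work

A proof of (2) has to handle both errors and delays. We review the usual treatment of each.

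#### 1.1.1 Anderson acceleration and inexact gradient methods

Anderson acceleration (Anderson, 1965) can fail to converge on smooth convex problems (Mai & Johansson, 2020). The safe-guard of Li & Wu (2026) turns it into a gradient method with summable errors. Without delays, such methods were analysed by Schmidt et al. (2011), whose Proposition 1 is a synchronous counterpart of (2). Both papers proceed in two stages: they bound the iterates, and then use that bound to control the error terms in a telescoping sum.

#### 1.1.2 Asynchronous distributed optimization

The underlying asynchronous method, DAve-G, is due to Mishchenko et al. (2018). Its analysis groups iterations into epochs and compares the largest errors of consecutive epochs (see also Mishchenko et al., 2020). Cederberg et al. (2025) derive rates for a related bundle method with delay-free parameters. Feyzmahdavian & Johansson (2023, Section 3.1) give general lemmas for recursions containing a maximum over delayed terms. Those lemmas require a strict contraction, which convexity alone does not provide. The only earlier proof of (2) that we know is that of Li & Wu (2026), which combines the two-stage error analysis with epochs of length $D+1$.

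### 1.2 Contribution

We handle errors and delays with a single potential function. This gives:

1) A self-contained proof of (2), with the factor $3(1+\alpha L)$ reduced to $2$ and with $\alpha=1/L$ allowed.

2) Short proofs of the strongly convex results of Li & Wu (2026), with a correction to the indices in their Theorem 4.2. For tolerances of order $k^{-b}$, their bound $O(k^{-b})$ on the squared distance improves to $O(k^{-2b})$.

Several ingredients are known. Our one-step inequality is a form of the classical three-point inequality for gradient steps (Beck & Teboulle, 2009; Schmidt et al., 2011). Potentials of the form "squared distance plus time multiplied by the objective gap" are standard without delays (Bansal & Gupta, 2019). Our induction is the one that Li and Wu use to bound the iterates. The observation made here is that this induction proves the entire theorem when it is applied to the square root of such a potential, with the gap frozen at its best value.

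### 1.3 Outline

Section 2 recalls the algorithm, Section 3 states the results, and Section 4 concludes. The complete proof of (2) is in Appendices A.1 and A.2.

### 1.4 Notation

The norm $\|\cdot\|$ and the inner product $\langle\cdot,\cdot\rangle$ are Euclidean. For a fixed minimizer $x^\star$, we write

$$r_k=\|x_k-x^\star\|,\qquad \Delta_k=f(x_k)-f(x^\star),\qquad t_k=\lceil k/(D+1)\rceil .$$

Empty sums are zero.

## 2 Preliminaries: DAve-G and ADGM-AA

### 2.1 DAve-G

At iteration $k$, the master holds a gradient of each $f_i$ at an earlier iterate $\hat x_k^i=x_{k-d_k^i}$, where $d_k^i\in\{0,\dots,k\}$ is the delay. The DAve-G step is

$$y_k=\frac1n\sum_{i=1}^n\big(\hat x_k^i-\alpha\nabla f_i(\hat x_k^i)\big). \tag{3}$$

Li and Wu denote this point by $x_{k+1}^{\rm DAve}$.

### 2.2 ADGM-AA and its safe-guard

ADGM-AA with memory $m$ starts with $x_1=y_0$. For $k\ge1$, it forms the candidate $x_{k+1}^{\rm AA}=\sum_t\gamma_t y_{k-t}$, where $0\le t<\min\{m,k\}$. The coefficients minimize $\sum_i\|\sum_t\gamma_t(y_{k-t}-\hat x_{k-t}^i)\|^2$ subject to $\sum_t\gamma_t=1$. Given a tolerance $\eta_k\ge0$, the candidate becomes $x_{k+1}$ if $\|x_{k+1}^{\rm AA}-y_k\|\le\eta_k$. Otherwise $x_{k+1}=y_k$.

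Put $\tilde\eta_k=\eta_k$ at accepted steps and $\tilde\eta_k=0$ at all other steps. Then

$$\|x_{k+1}-y_k\|\le\tilde\eta_k\qquad(k\ge0). \tag{4}$$

We write $E_k=\sum_{\ell<k}\tilde\eta_\ell$. The safe-guard requires $\eta_{\rm sum}=\sum_{\ell\ge0}\tilde\eta_\ell<\infty$. Our convergence proofs use the update rule only through (3) and (4).

## 3 Convergence analysis

We work under the hypotheses of Li & Wu (2026).

**Assumption 3.1** (convexity and smoothness). *Every $f_i$ is convex and has an $L$-Lipschitz gradient.*

**Assumption 3.2** (existence of a minimizer). *The function $f$ attains its minimum at a point $x^\star$.*

**Assumption 3.3** (bounded delay). *There is an integer $D\ge0$ such that $d_k^i\le D$ for all $i$ and $k$.*

The following lemma compares a new iterate with the farthest of the delayed iterates used in (3).

**Lemma 3.1.** *Let Assumptions 3.1–3.2 hold and let $\alpha\in(0,1/L]$. Given $k\ge0$, choose $j\in\{k-d_k^1,\dots,k-d_k^n\}$ with the largest $r_j$. Then $\|y_k-x^\star\|\le r_j$, and*

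$$r_{k+1}^2+2\alpha\Delta_{k+1}\;\le\; r_j^2+2\tilde\eta_k(r_j+\tilde\eta_k)\;\le\;(r_j+\sqrt2\,\tilde\eta_k)^2. \tag{5}$$

*Proof.* Given in Appendix A.1. □

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold and let $\alpha\in(0,1/L]$. For every $K\ge1$, the iterates of ADGM-AA satisfy*

$$\min_{1\le\ell\le K}f(x_\ell)-f(x^\star)\;\le\;\frac{(r_0+\sqrt2\,E_K)^2}{2\alpha t_K}\;\le\;\frac{(D+1)(r_0+\eta_{\rm sum})^2}{\alpha K}. \tag{6}$$

*In particular, (2) holds.*

*Proof.* Given in Appendix A.2. □

For comparison, the original proof lifts (1) to $\mathbb R^{nd}$ and invokes a proximal gradient inequality. It then bounds the iterates and estimates the effect of an Anderson step on the distance and on the objective separately. Finally, it runs an induction inside each epoch, telescopes across epochs, and sums the error terms.

Three features remove these steps.

- The inequality behind Lemma 3.1 holds at an arbitrary point, so it applies directly to the Anderson iterate.
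- The right-hand side of (5) is a square. After taking roots, the errors add up without any prior bound on $r_j$.
- Freezing the gap at its best value credits every step with the same progress. It therefore does not matter which earlier index $j$ appears in (5).

Lemma 3.1 also applies when $f$ is strongly convex.

**Assumption 3.4** (strong convexity). *For some $\mu>0$, the function $f-\frac\mu2\|\cdot\|^2$ is convex.*

**Theorem 3.2.** *Let Assumption 3.4 and the hypotheses of Theorem 3.1 hold, and put $\rho=1/(1+\alpha\mu)$. For every $k\ge0$,*

$$r_k^2\le\rho^{t_k}r_0^2+\sum_{t=0}^{t_k-1}\rho^{t_k-t}\theta_t,\qquad \theta_t=2(r_0+\eta_{\rm sum})\sum_{\ell=t(D+1)}^{(t+1)(D+1)-1}\tilde\eta_\ell . \tag{7}$$

*Consequently, $x_k\to x^\star$.*

*Proof.* Given in Appendix A.3. □

**Corollary 3.1.** *Under the hypotheses of Theorem 3.2, if $\eta_k\le c(k+1)^{-b}$ with $c>0$ and $b>1$, then $\|x_k-x^\star\|^2=O(k^{-2b})$.*

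*Proof.* Given in Appendix A.4. □

Inequality (7) is the estimate derived in equations (43)–(44) of Li & Wu (2026), with smaller $\theta_t$. The printed statement of their Theorem 4.2 uses different indices: $\theta_0$ contains only the term $\ell=0$, and $\theta_t$ for $t\ge1$ sums over the preceding block. Appendix B shows that the printed version fails for general summable tolerances. This indexing issue does not affect (2).

## 4 Conclusion

The convex rate of ADGM-AA follows from the one-step inequality (5) and a single induction on a square-root potential. The Anderson coefficients play no role in the argument. The same bounds therefore hold for any rule that stays within summable distances of the DAve-G steps.

## A Proofs

### A.1 Proof of Lemma 3.1

Translate coordinates so that $x^\star=0$. Fix $z\in\mathbb R^d$, and write $u=\hat x_k^i$ and $g=\nabla f_i(u)$. Smoothness with $L\le1/\alpha$ and convexity give, respectively,

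$$f_i(z)-f_i(u)\le\langle g,z-u\rangle+\tfrac1{2\alpha}\|z-u\|^2,\qquad f_i(u)-f_i(0)\le\langle g,u\rangle .$$

Adding these and multiplying by $2\alpha$, we get

$$2\alpha\big(f_i(z)-f_i(0)\big)\le\|u\|^2+\|z\|^2-2\langle u-\alpha g,z\rangle .$$

Average over $i$, using $\|u\|\le r_j$ and (3), and add $\|y_k\|^2$ to both sides:

$$\|y_k\|^2+2\alpha\big(f(z)-f(0)\big)\le r_j^2+\|z-y_k\|^2 .$$

Since $f(z)\ge f(0)$, the choice $z=y_k$ gives $\|y_k\|\le r_j$. The choice $z=x_{k+1}$, together with (4), then gives

$$r_{k+1}^2+2\alpha\Delta_{k+1}\le(\|y_k\|+\tilde\eta_k)^2+2\alpha\Delta_{k+1}\le r_j^2+2\tilde\eta_kr_j+2\tilde\eta_k^2\le(r_j+\sqrt2\,\tilde\eta_k)^2 .\qquad\square$$

### A.2 Proof of Theorem 3.1

Let $\varepsilon=\min_{1\le\ell\le K}\Delta_\ell\ge0$ and define

$$V_k=\sqrt{r_k^2+2\alpha\varepsilon\,t_k}.$$

We show by strong induction that $V_k\le r_0+\sqrt2\,E_k$ for $0\le k\le K$. Equality holds at $k=0$. For $k<K$, take $j$ from Lemma 3.1. Since $j\ge k-D$, we have $t_{k+1}\le t_j+1$. Using $\varepsilon\le\Delta_{k+1}$, then (5), and then $r_j\le V_j$,

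$$V_{k+1}^2\le r_{k+1}^2+2\alpha\Delta_{k+1}+2\alpha\varepsilon t_j\le(r_j+\sqrt2\,\tilde\eta_k)^2+2\alpha\varepsilon t_j\le(V_j+\sqrt2\,\tilde\eta_k)^2 .$$

As $j\le k$, it follows that $V_{k+1}\le r_0+\sqrt2\,(E_j+\tilde\eta_k)\le r_0+\sqrt2\,E_{k+1}$, which completes the induction.

Hence $2\alpha\varepsilon t_K\le V_K^2\le(r_0+\sqrt2\,E_K)^2\le2(r_0+\eta_{\rm sum})^2$. Since $t_K\ge K/(D+1)$, this proves (6). □

### A.3 Proof of Theorem 3.2

The induction just used has the following general form. For real $v_k$ and $c_k\ge0$,

$$v_{k+1}\le\max_{j\le k}v_j+c_k\ \text{ for all }k\quad\Longrightarrow\quad v_k\le v_0+\sum_{\ell<k}c_\ell\ \text{ for all }k. \tag{8}$$

For each $k$, take $j$ from Lemma 3.1. That lemma and (4) give $r_{k+1}\le r_j+\tilde\eta_k$, so $r_k\le r_0+E_k$ by (8). In particular, $r_j+\tilde\eta_k\le R:=r_0+\eta_{\rm sum}$.

Strong convexity gives $2\alpha\Delta_{k+1}\ge\alpha\mu r_{k+1}^2$, so the left-hand side of (5) is at least $r_{k+1}^2/\rho$. Thus $r_{k+1}^2\le\rho(r_j^2+2R\tilde\eta_k)$. Since $t_{k+1}-1=\lfloor k/(D+1)\rfloor\le t_j$,

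$$\rho^{-t_{k+1}}r_{k+1}^2\le\rho^{-t_j}r_j^2+2R\,\rho^{-\lfloor k/(D+1)\rfloor}\tilde\eta_k .$$

Applying (8) to $v_k=\rho^{-t_k}r_k^2$ yields

$$r_k^2\le\rho^{t_k}r_0^2+2R\sum_{\ell<k}\rho^{\,t_k-\lfloor\ell/(D+1)\rfloor}\tilde\eta_\ell .$$

Grouping the terms by $t=\lfloor\ell/(D+1)\rfloor$ proves (7).

Finally, the sum in (7) equals $\sum_{p=1}^{t_k}\rho^p\theta_{t_k-p}$. It tends to zero by dominated convergence, because $\theta_t\to0$ and $\sum_p\rho^p<\infty$. Hence $x_k\to x^\star$. □

### A.4 Proof of Corollary 3.1

We work with unsquared distances, as Schmidt et al. (2011, Proposition 3) do in the synchronous case. Put $\sigma=\rho^{1/(2D+2)}$. By (5) and strong convexity, $r_{k+1}\le\sigma^{D+1}(r_j+\sqrt2\,\tilde\eta_k)$. Since $j\ge k-D$,

$$\sigma^{-(k+1)}r_{k+1}\le\sigma^{-j}r_j+\sqrt2\,\sigma^{-k}\tilde\eta_k .$$

Apply (8) and split the resulting sum at $\ell=k/2$:

$$r_k\le\sigma^kr_0+\sqrt2\sum_{\ell<k}\sigma^{k-\ell}\tilde\eta_\ell\le\sigma^kr_0+\sqrt2\,\sigma^{k/2}\eta_{\rm sum}+\frac{\sqrt2\,c}{1-\sigma}\Big(\frac k2+1\Big)^{-b}.$$

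Thus $r_k=O(k^{-b})$. □

## B The indices in the strongly convex bound

Take $n=d=1$, $D=0$, $m=2$, $\alpha=1/2$ and $x_0=3$. Let $f$ be even, with $f'(x)=\min\{x,(x+9)/10\}$ for $x\ge0$. Then $L=1$, $\mu=1/10$ and $x^\star=0$. Choose $\eta_2=11$ and $\eta_k=0$ for all other $k$.

The first iterates are $x_1=2.4$ and $x_2=1.83$. At both points, the gradient step agrees with the affine map $x\mapsto x-(x+9)/20$. The Anderson candidate is therefore the fixed point $-9$ of this map. It lies within $11$ of $y_2=1.2885$, so it is accepted and $r_3^2=81$.

With the indices printed in Theorem 4.2 of Li & Wu (2026), each of $\theta_0,\theta_1,\theta_2$ is a multiple of $\eta_0$ or $\eta_1$ and so vanishes. The printed bound would then read $r_3^2\le9\rho^3$, which is false. With the indices in (7), which agree with their proof, $\theta_2$ includes the missing tolerance $\eta_2$.
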